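\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\renewcommand{\SS}{\mathcal S}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{On the stability of local learning algorithms:\\ Q-learning can balance two servers, but not three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when online $\eps$-greedy Q-learning keeps an infinite-state Markov Decision Process stable, with no simulator and no stabilizing initial policy. We prove that it is stable and converges to $Q^*$ from every bounded initial table, provided that near-optimal actions satisfy a drift condition and that the states where a wrong action can violate this condition form an essentially one-dimensional set. The growth rate allowed for that set is sharp. For load balancing over parallel servers we obtain a dichotomy. With two servers, Q-learning with count-based exploration is throughput optimal. With three, there are service rates, at arbitrarily light load, for which the same algorithm makes the queues grow linearly almost surely, even when it is initialized at $Q^*$.
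\end{abstract}

\section{Introduction}

The classical convergence theorem for Q-learning assumes that every state-action pair is visited infinitely often \cite{WD,Tsi}. In a finite communicating Markov Decision Process (MDP), an online agent can guarantee this by exploring with a probability that decays slowly with the number of visits to the current state \cite{SJLS}. Finite-time bounds for online Q-learning are now also available \cite{NC,SCMBB}. In an infinite state space the reasoning becomes circular. The agent must return to a state in order to learn there, and it may return only if it has already learned.

Existing results break this circle with additional resources: a simulator \cite{SXX}, a known stabilizing policy \cite{DG,LXM}, both \cite{LC}, a parametric model \cite{AS}, or data from a fixed behavior policy \cite{Wang}. Ayesta, Foss, Jonckheere and Puricelli \cite{AFJP} showed that the difficulty is real. They consider two-queue systems in which the drifts of all actions share a common direction and some mixture of them points into the positive quadrant. For a range of initial policies, they prove that every local learning algorithm, Q-learning included, is transient. They conclude that good initial conditions are essential, and leave convergence guarantees open.

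This paper makes three contributions.
\begin{enumerate}
\item We prove that unmodified Q-learning is stable and converges from every bounded initial table when the states at which the action matters for stability form a thin set (Theorem~\ref{thm:stable}). The state space itself may have any dimension, and the initial policy may be transient.
\item We show that the thinness condition cannot be weakened (Proposition~\ref{prop:sharp}).
\item We determine the number of servers for which Q-learning is throughput optimal in the standard load balancing model: it is for two, and it is not for three or more (Theorem~\ref{thm:lb}).
\end{enumerate}
A good initial table is therefore neither necessary nor sufficient. We know of no earlier proof that ordinary online Q-learning recovers from a transient initial policy in an infinite MDP.

As in \cite{AFJP}, we view the state process as a self-interacting random walk. The closest precedent for the dichotomy is the excited random walk, which is recurrent in dimension one and transient in higher dimensions \cite{BW}. Charging a finite amount of drift to each site is an idea from Zerner's work on cookie walks on strips \cite{Zer}; see also \cite{KZ}. Those results do not apply here, because the behavior of Q-learning at a state depends on the history of its neighbors. We also use the stack representation of a walk \cite{DF} and the standard decomposition of the Q-learning error into noise and bias \cite{EM,Tsi}. The instability proof borrows the common direction of \cite{AFJP}. In load balancing the actions have no such direction, and we have to extract one from the learning rule.

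Section~\ref{sec:setting} describes the algorithm and the models. Section~\ref{sec:results} states the results and outlines their proofs, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the Appendix.

\section{Main setting}\label{sec:setting}

\subsection{Online Q-learning}

Let $\SS$ be a countable state space, $\A$ a finite action set and $p(y\mid x,a)$ the transition probabilities. Write $x\to y$ if $p(y\mid x,a)>0$ for some $a$. Throughout, this graph is strongly connected and each state has at most $D$ neighbors, in either direction. Let $U_R(x)$ be the ball of radius $R$ around $x$ in the undirected graph.

Fix $\gamma\in(0,1)$, a bounded cost $c(x,a,y)$, an initial state $X_0$ and a bounded initial table $Q_0$. Let $Q^*$ be the unique bounded solution of
\[
Q^*(x,a)=\sum_y p(y\mid x,a)\big(c(x,a,y)+\gamma J^*(y)\big),\qquad J^*(y)=\min_a Q^*(y,a).
\]
An action $a$ is \emph{$\Delta$-optimal} at $x$ if $Q^*(x,a)\le J^*(x)+\Delta$.

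\begin{definition}[Online Q-learning]
If time $n$ is the $k$-th visit to the state $X_n$, we call $k$ the \emph{index} of the visit. With probability $\eps_k$ the action $A_n$ is uniform on $\A$. Otherwise it minimizes $Q_n(X_n,\cdot)$, with ties broken by any nonanticipating rule. Then $X_{n+1}\sim p(\cdot\mid X_n,A_n)$. If this is the $j$-th use of the pair $(X_n,A_n)$, we set
\[
Q_{n+1}(X_n,A_n)=(1-\delta_j)Q_n(X_n,A_n)+\delta_j\Big(c(X_n,A_n,X_{n+1})+\gamma\min_aQ_n(X_{n+1},a)\Big)
\]
and leave the other entries unchanged.
\end{definition}

We consider two kinds of schedules $\eps_k,\delta_j\in(0,1]$. A \emph{constant} schedule has $\eps_k=\eps$ and $\delta_j=\delta$, as in \cite{AFJP}. A \emph{decreasing} schedule has $\eps_k$ nonincreasing and
\[
\eps_k\ge c_0k^{-\beta},\qquad c_0/j\le\delta_j\le j^{-\omega}/c_0,
\]
for some $c_0,\omega\in(0,1]$ and $\beta\in[0,1)$. An example is $\eps_k=k^{-1/2}$, $\delta_j=1/j$. Put $\eps_\infty=\lim_k\eps_k$.

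We denote by $\Lambda$ a constant with $|Q_0|\le\Lambda$ and $|c|\le(1-\gamma)\Lambda$. Then $|Q^*|\le\Lambda$ and $|Q_n|\le\Lambda$ for all $n$.

\begin{definition}
The process is \emph{stable} if, for every $X_0$ and every $y\in\SS$, the time $\inf\{n\ge1:X_n=y\}$ has finite moments of all orders.
\end{definition}

This is stronger than the notion in \cite{AFJP}, which asks for the first moment.

\subsection{Model \ref{model:thin}: systems with a thin critical set}

For a function $V$ on $\SS$, write $\D V(x,a)=\sum_yp(y\mid x,a)V(y)-V(x)$.

\begin{model}\label{model:thin}
There are functions $H,V:\SS\to[0,\infty)$, a finite set $F$ and constants $L,\kappa,b,\Delta>0$ with the following properties. The sublevel sets of $H$ are finite, $|H-V|\le L$, and both functions change by at most $L$ along an edge. For all $x\notin F$,
\begin{align}
&p\big(\{y:H(y)\le H(x)-\kappa\}\mid x,a\big)\ge\kappa&&\text{for every action }a,\tag{M1}\\
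&\D V(x,a)\le-b&&\text{for every $\Delta$-optimal action }a.\tag{M2}
\end{align}
Finally, the \emph{critical set} $B=\{x\notin F:\D V(x,a)>-b\text{ for some }a\}$ satisfies
\begin{equation}
\#\{x\in B:H(x)\le h\}=o(h\log h).\tag{M3}
\end{equation}
\end{model}

Condition (M1) says that a departure is always possible, and (M2) says that the policy being learned is stable. Condition (M3) is the thinness assumption. The agent knows none of these objects.

The next lemma gives a criterion for networks that needs no Lyapunov function. It and Lemma~\ref{lem:quadrant} are proved in Appendix~\ref{app:models}.

\begin{lemma}\label{lem:workload}
Let $\SS=\Z_+^d$ with bounded jumps. Let $H(x)=\langle u,x\rangle$ with all $u_i>0$, let $c(x,a,y)=H(y)-H(x)$, and assume (M1). Suppose that there are $T$ and $K_0$ such that $\E_xH(X_T)\le H(x)-1$ holds
\begin{itemize}
\item[(a)] under some policy, whenever at least one coordinate of $x$ exceeds $K_0$;
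\item[(b)] under every policy, whenever at least two coordinates of $x$ exceed $K_0$.
\end{itemize}
Then the MDP is an instance of Model~\ref{model:thin} for all $\gamma$ close enough to $1$.
\end{lemma}

\noindent\textbf{Example: the two-queue systems of \cite{AFJP}.} Let $\SS=\Z_+^2$, with nearest-neighbor jumps whose law depends only on the action and on which queues are empty. Let $d_a$, $d_a'$ and $d_a''$ be the drifts of action $a$ in the interior, on the axis $x_2=0$ and on the axis $x_1=0$. As in \cite{AFJP}, assume that some action $g$ and some $v\in\R^2_+$ satisfy $\langle w,v\rangle<0$ for $w=d_g,d_g',d_g''$. Assume also that every action allows a departure at every nonzero state.

\begin{lemma}\label{lem:quadrant}
If the convex hull of $\{d_a:a\in\A\}$ does not meet $\R_+^2$, then Lemma~\ref{lem:workload} applies for a suitable $u$.
\end{lemma}

The instability theorem of \cite{AFJP} assumes that this hull does meet $\R^2_+$, so Lemma~\ref{lem:quadrant} treats the complementary geometry.

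\subsection{Model \ref{model:lb}: load balancing}

\begin{model}\label{model:lb}
Let $\SS=\Z_+^N$ and $\A=\{1,\dots,N\}$, and let $\lambda,\mu_1,\dots,\mu_N>0$ have sum at most $1$. At each step an independent event is drawn. With probability $\lambda$, a job arrives and joins queue $A_n$. With probability $\mu_i$, a job leaves queue $i$ if that queue is nonempty. Otherwise nothing happens. The cost is the local cost $c(x,a,y)=|y|-|x|$ of \cite{AFJP}, where $|x|=\sum_ix_i$.
\end{model}

This is the uniformized system of $N$ parallel exponential servers. It can be stabilized if and only if $\lambda<\sum_i\mu_i$.

\begin{remark}
The table $Q_n(x,a)+|x|$ performs Q-learning for the holding cost $(1-\gamma)|y|$ and selects the same actions; compare \cite{Wie}. Our results therefore also cover this holding cost, for initial tables within bounded distance of $|x|$.
\end{remark}

\section{Main results for Q-learning}\label{sec:results}

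\begin{theorem}\label{thm:stable}
Consider Model~\ref{model:thin} with any bounded $Q_0$, and assume that $\eps_\infty<b/(2L+2b)$. Let the schedule be decreasing, or constant with $\delta$ small enough in terms of the model, $\eps$ and $\Lambda$. Then Q-learning is stable and
\[
\sup_n\E H(X_n)^p<\infty\qquad\text{for all }p\ge1.
\]
For a decreasing schedule, $Q_n(x,a)\to Q^*(x,a)$ a.s.\ for all $(x,a)$. If moreover $\eps_\infty=0$, the probability that $A_n$ is optimal at $X_n$ tends to $1$.
\end{theorem}

A decreasing schedule with $\eps_\infty=0$ thus needs no tuning to the model.

\begin{proposition}\label{prop:sharp}
For every decreasing schedule and every $\gamma$, there is an MDP that satisfies Model~\ref{model:thin} with $O(h\log h)$ in place of $o(h\log h)$, and in which $\liminf_nH(X_n)/n>0$ a.s.\ for every $Q_0$.
\end{proposition}

\begin{theorem}\label{thm:lb}
Consider Model~\ref{model:lb}. Fix $\gamma\in(0,1)$, a decreasing schedule with $\eps_\infty=0$, and $\Lambda\ge1/(1-\gamma)$.
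\begin{itemize}
\item[(i)] Let $N=2$ and $\lambda<\mu_1+\mu_2$. For every bounded $Q_0$, Q-learning is stable, $\sup_n\E|X_n|^p<\infty$ for all $p$, and $Q_n\to Q^*$ pointwise a.s.
\item[(ii)] Let $N\ge3$, and fix $\lambda$ and $\mu_3,\dots,\mu_N>\lambda$ with $\lambda+\sum_{j\ge3}\mu_j<1$. There is $c_*>0$ such that, for every $\mu_1<c_*$ and all sufficiently small $\mu_2$,
\[
\liminf_{n\to\infty}\frac{X_{n,i}}n\ge c_*\quad\text{a.s.},\qquad i=1,2,
\]
for every $X_0$ and every table with $|Q_0|\le\Lambda$, including $Q_0=Q^*$. Yet all assumptions of Model~\ref{model:thin} other than (M3) hold. In particular, every optimal stationary policy satisfies Foster's criterion.
\end{itemize}
\end{theorem}

In (ii), server 3 could carry all the traffic alone, and the load can be arbitrarily small. The growth is fed by exploration at new states. That exploration can also overload a slow server in (i), but there the process is eventually turned back. The theorem of \cite{AFJP} does not cover (ii): the drifts of $(X_{n,1},X_{n,2})$ under actions $1,2,3$ span a triangle with the origin in its interior.

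\medskip\noindent\textbf{Main steps of the proofs.}
\begin{enumerate}
\item The number of wrong greedy decisions at a state is controlled by the randomness in a bounded neighborhood, whatever happens elsewhere (Lemma~\ref{lem:learn}). No recurrence is needed for this.
\item We force the process downwards whenever it reaches height $h$. It then uses up the mistakes available just below $h$ and drifts home. The number of forced steps is of the order of the width of $B$ near $h$, so the true process does the same with probability exponentially small in that width (Lemma~\ref{lem:barrier}).
\item Under (M3), these probabilities over $n$ consecutive heights add up to at least $\sqrt n$. This gives Theorem~\ref{thm:stable}. With two servers, $B$ lies near the axes, which gives Theorem~\ref{thm:lb}(i).
\item With three servers, exploration increases $x_2$ at states that are not yet learned, and $x_1$ decreases at states that are. So $Wx_2-x_1$ drifts upwards for large $W$. This keeps the process among new states, where both slow queues grow.
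\end{enumerate}

\section{Conclusion, extensions and future work}\label{sec:conclusion}

A local learner recovers from a bad start when all routes to infinity pass through a thin set. Two queues that can grow together are already enough to defeat it, even if it starts from the optimal table. In the setting of Lemma~\ref{lem:workload}, sharing information between states is not needed for stability.

The results have three limits. The constants in Theorem~\ref{thm:stable} are at least exponential in the number of visits needed to learn one state, so a stable system may look transient in a simulation. We assume a bounded initial error, which excludes holding costs with $Q_0=0$. Finally, Theorem~\ref{thm:lb}(ii) concerns exploration based on visit counts and strongly heterogeneous servers. The exact stability region for three servers remains open.

\appendix

\section{Mathematical framework}

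Constants $C$ and $C_p$ may change from line to line. \emph{Step $n$} is the transition from time $n$ to time $n+1$.

\subsection{Stacks}

We sample the randomness in advance. Each state $x$ has an \emph{exploration stack}, whose $k$-th entry equals each action with probability $\eps_k/|\A|$ and equals ``greedy'' otherwise. For each action $a$ it also has a \emph{transition stack}, whose entries have law $p(\cdot\mid x,a)$. All entries are independent, and the process reads each stack in order.

Let $\F_n$ be generated by the entries read and the ties broken during the first $n$ steps. At a stopping time, the unread entries are independent of the past and keep their original laws. Since $\sum_k\eps_k=\infty$ and the graph is strongly connected, almost surely
\begin{equation}\label{eq:all}
\text{if one state is visited infinitely often, then so is every state.}
\end{equation}

In a \emph{modified process}, the transitions out of certain states are drawn, using extra randomness, from other laws on the same edges.

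\subsection{Learning is local}

Put $\mathrm{err}_n(x)=\max_a|Q_n(x,a)-Q^*(x,a)|$. Given $\Delta>0$, call the visit at time $n$ \emph{inaccurate} if $\mathrm{err}_n(X_n)>\Delta/2$. At any other visit, all greedy actions are $\Delta$-optimal.

\begin{lemma}\label{lem:learn}
There is $R=R(\Delta,\gamma,\Lambda)$ such that the following holds for every $x$, both for Q-learning and for any process modified only outside $U_R(x)$.
\begin{itemize}
\item[(i)] For a decreasing schedule, there are variables $\Gamma_s\ge0$, each a function of a single stack $s$, such that $\E\Gamma_s^p\le C_p$ for all $p$ and every inaccurate visit to $x$ has index at most
\[
M_x:=\sum_{s\text{ in }U_R(x)}\Gamma_s.
\]
The constants $C_p$ depend only on $p,\Delta,\gamma,\Lambda,D,|\A|$ and the schedule.
\item[(ii)] For a constant schedule, let $\sigma\le\tau$ be stopping times with $\tau-\sigma$ bounded. Let $\ell(y)$ count the visits to $y$ during $[\sigma,\tau)$, and let $I(y)$ count the inaccurate ones. With $C$ independent of $\delta$, $x$, $\sigma$ and $\tau$,
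\[
\E[I(x)\mid\F_\sigma]\le\frac C\delta+C\delta\sum_{y\in U_R(x)}\E[\ell(y)\mid\F_\sigma].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Set $b_0=2\Lambda$ and $b_{r+1}=\gamma b_r+\eta(1+2\Lambda)$. Choose $\eta>0$ and $R$ with $b_R\le\Delta/2$. Call a visit \emph{$r$-bad} if $\mathrm{err}_n(X_n)>b_r$. No visit is $0$-bad. We bound the $r$-bad visits to states of $U_{R-r}(x)$ by induction on $r$.

Fix an unmodified state $y$ and an action $a$, with transition stack $(Y_i)$. Let $e_j$ be the value of $Q(y,a)-Q^*(y,a)$ after $j$ updates. The weights
\[
w_{0j}=\prod_{l\le j}(1-\delta_l),\qquad w_{ij}=\delta_i\prod_{i<l\le j}(1-\delta_l)\quad(1\le i\le j)
\]
sum to one, and
\[
e_j=w_{0j}e_0+Z_j+\gamma\sum_{i=1}^jw_{ij}\rho_i,\qquad
Z_j=\sum_{i=1}^jw_{ij}\big[c(y,a,Y_i)+\gamma J^*(Y_i)-Q^*(y,a)\big].
\]
The brackets are i.i.d., centered and bounded by $2\Lambda$. If the $i$-th update occurs at step $n$, then $\rho_i=\min_{a'}Q_n(Y_i,a')-J^*(Y_i)$, so $|\rho_i|\le\mathrm{err}_n(Y_i)\le2\Lambda$. Hence $|e_j|>b_{r+1}$ implies
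\begin{equation}\label{eq:alt}
|Z_j|>\eta\qquad\text{or}\qquad w_{0j}+\sum_{i\le j:\ |\rho_i|>b_r}w_{ij}>\eta.
\end{equation}
If $|\rho_i|>b_r$, then the visit at time $n+1$ is $r$-bad when $Y_i\ne y$, and the visit at time $n$ is $r$-bad when $Y_i=y$. So the number $n_r$ of such $i$ is at most the total number of $r$-bad visits to the states $z$ with $y\to z$.

\emph{Proof of (i).} Treating $i\ge\sqrt j$ and $i<\sqrt j$ separately gives $w_{ij}\le Cj^{-\omega'}$ for $0\le i\le j$, where $\omega'=\min(\omega,c_0)/2$. By Hoeffding's inequality, $\P(|Z_j|>\eta)\le2\exp(-j^{\omega'}/C)$.

For a transition stack $s$, let $G_s$ be the least $g\ge1$ such that $|Z_j|\le\eta$ for all $j\ge g$. For an exploration stack $s$, let $G_s$ be the least $g\ge1$ such that, for all $k\ge g$, each action occurs at least $c_0k^{1-\beta}/(2|\A|)$ times among the first $k$ entries. By the preceding bound and Chernoff's inequality, each moment of $G_s$ is bounded uniformly in $s$.

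At an $(r+1)$-bad visit to $y$, \eqref{eq:alt} holds for some action, with transition stack $s$ say. That action has been used at most $G_s+C(1+n_r)^{1/\omega'}$ times. The exploration stack then bounds the index of the visit by
\[
m_{r+1}(y)=C\Big(\sum_{s\text{ at }y}G_s+\sum_{z:\,y\to z}m_r(z)\Big)^q,\qquad q=\frac1{\omega'(1-\beta)},\quad m_0=0.
\]
After $R$ iterations we obtain (i), with $\Gamma_s=CG_s^{q^R}$.

\emph{Proof of (ii).} Condition on $\F_\sigma$ and number the updates from time $\sigma$. Let $I_r(y)$ count the $r$-bad visits to $y$ during $[\sigma,\tau)$, and let $J\le\ell(y)$ be the number of updates of $(y,a)$ in this period. Counting only these updates, $n_r\le1+\sum_{z:\,y\to z}I_r(z)$.

We have $\sum_jw_{0j}\le1/\delta$, and $\sum_jw_{ij}\le1$ for $i\ge1$. So at most $(1/\delta+n_r)/\eta$ values $j\le J$ satisfy the second alternative in \eqref{eq:alt}. The conditional mean of $Z_{j+1}^2$ is at most $(1-\delta)Z_j^2+4\Lambda^2\delta^2$, so optional stopping gives $\E\sum_{j<J}Z_j^2\le4\Lambda^2\delta\,\E J$. On average, at most $1+4\Lambda^2\delta\,\E J/\eta^2$ values therefore satisfy the first alternative.

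Given the past at its creation, each value $e_j$ stays in the table for at most $|\A|/\eps$ visits to $y$ on average. Thus
\[
\E I_{r+1}(y)\le C\Big(\frac1\delta+\delta\,\E\ell(y)+\sum_{z:\,y\to z}\E I_r(z)\Big),
\]
and $R$ iterations give (ii).
\end{proof}

\subsection{A uniform law of large numbers}

\begin{lemma}\label{lem:lln}
Let $\xi_1,\xi_2,\dots$ be adapted to some filtration, with conditional means at most $a$ and conditional second moments at most $C$. For $a'>a$ and $\alpha>0$ there is $Z=Z(a'-a,C,\alpha)$ such that, with probability at least $1-\alpha$, we have $\xi_1+\dots+\xi_m\le a'm+Z$ for all $m$.
\end{lemma}

\begin{proof}
Apply Kolmogorov's inequality to the martingale part on each range $2^k\le m<2^{k+1}$. The failure probability is at most $\sum_kC2^{k+1}((a'-a)2^k+Z)^{-2}$, which tends to $0$ as $Z\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:stable}}

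\subsection{Mistakes}

Choose $k_*\ge0$ minimal such that $\eps_k\le b/(2L+2b)$ for $k>k_*$. A \emph{mistake} is a visit to $B$ that is inaccurate or has index at most $k_*$. If $X_n\notin F$ and time $n$ is not a mistake, then (M2) and the definition of $B$ give
\begin{equation}\label{eq:drift}
\E[V(X_{n+1})-V(X_n)\mid\F_n]\le-\frac b2,\qquad
\E\big[e^{\theta(V(X_{n+1})-V(X_n))}\mid\F_n\big]\le1-\frac{\theta b}4,
\end{equation}
for a small $\theta=\theta(b,L)>0$.

From now on $I(x)$ counts the mistakes at $x$ during $[\sigma,\tau)$. Both parts of Lemma~\ref{lem:learn} give
\begin{equation}\label{eq:mistakes}
\E[I(x)\mid\F_\sigma]\le\E[M_x\mid\F_\sigma]+\vartheta\sum_{y\in U_R(x)}\E[\ell(y)\mid\F_\sigma].
\end{equation}
For a decreasing schedule, $\vartheta=0$ and we add $k_*$ to each $\Gamma_s$. For a constant schedule, $M_x=C/\delta$ and $\vartheta=C\delta$. In both cases $\vartheta$ is as small as we need.

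For a decreasing schedule, let
\[
\Gamma_s^*=\sup_{j\ge0}\E[\Gamma_s\mid\text{the first $j$ entries of }s],\qquad M_x^*=\sum_{s\text{ in }U_R(x)}\Gamma_s^*.
\]
The $\Gamma_s^*$ are independent, and their moments are uniformly bounded by Doob's inequality. For a constant schedule let $M_x^*=M_x$. At every stopping time $\sigma$,
\begin{equation}\label{eq:star}
\E[M_x\mid\F_\sigma]\le M_x^*.
\end{equation}

\subsection{The probability of turning back}

\begin{lemma}\label{lem:barrier}
Let $h$ be large, and let $\sigma$ be a stopping time with $h\le H(X_\sigma)<h+L$ on $\{\sigma<\infty\}$. Put
\[
\Psi=\sum_{x\in B,\ V(x)\le h}e^{\theta(V(x)-h)}\,\E[M_x\mid\F_\sigma].
\]
Given $\F_\sigma$, with probability at least $e^{-C(1+\Psi)}$ the process stays in $\{H<h+L\}$ from time $\sigma$ for as long as it has not entered $F$. The constant $C$ does not depend on $h$ or $\sigma$.
\end{lemma}

\begin{proof}
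All expectations are conditional on $\F_\sigma$. Call a step a \emph{descent} if it decreases $H$ by at least $\kappa$. Modify the process from time $\sigma$ on, by conditioning every transition out of $\{H\ge h\}$ to be a descent. The modified process stays in $\{H<h+L\}$. Stop it on entering $F$ or after $t$ steps, whichever comes first. We bound the expected number of modified steps, uniformly in $t$.

Put $u=h-(R+1)L$, and take $h$ so large that $V<u-1$ on $F$. If $V(x)<u$, no state of $U_R(x)$ is modified, so \eqref{eq:mistakes} applies to $x$.

Divide time into alternating phases. A \emph{high phase} lasts until $V\le u-1$, and a \emph{low phase} lasts until $V\ge u$. The first phase is high, and all modified steps belong to high phases. Let $\nu$ be the number of completed low phases, and let $\mathcal H$ be the expected number of steps in high phases.

A run of $m=\lceil((R+3)L+1)/\kappa\rceil$ descents ends a high phase. Hence (M1) gives
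\begin{equation}\label{eq:high}
\mathcal H\le m\kappa^{-m}(1+\E\nu).
\end{equation}
Let $f=e^{\theta(V-u)}$, and let $\mathcal L$ be the expected sum of $f(X_n)$ over the steps in low phases. Over a completed low phase, $f(X_n)$ gains at least $1-e^{-\theta}$. Over an incomplete one it loses at most $1$. Summing the conditional increments over the low phases, and using \eqref{eq:drift} and \eqref{eq:mistakes},
\begin{align*}
(1-e^{-\theta})\E\nu-1&\le-\frac{\theta b}4\mathcal L+C\sum_{x\in B,\ V(x)<u}f(x)\,\E I(x)\\
&\le-\frac{\theta b}4\mathcal L+C\Psi+C\vartheta(\mathcal L+\mathcal H).
\end{align*}
The last line holds because, for each $y$, the sum of $f(x)$ over $x\in U_R(y)$ with $V(x)<u$ is at most $C\min(1,f(y))$. These constants do not depend on $\delta$. For small $\vartheta$, combining with \eqref{eq:high} gives $\mathcal H\le C_1(1+\Psi)$.

By Markov's inequality, with probability at least $1/2$ there are at most $2C_1(1+\Psi)$ modified steps. By (M1), a history with $j$ modified steps has true probability at least $\kappa^j$ times its modified probability. So the true stopped process stays in $\{H<h+L\}$ with probability at least $\frac12\kappa^{2C_1(1+\Psi)}$. Now let $t\to\infty$.
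\end{proof}

\subsection{Excursions}

Let $\sigma_0$ be any stopping time with $X_{\sigma_0}\in F\cup\{X_0\}$ on $\{\sigma_0<\infty\}$, and let $\tau=\inf\{n>\sigma_0:X_n\in F\}$. All events below are intersected with $\{\sigma_0<\infty\}$. We prove that, uniformly in $\sigma_0$,
\begin{equation}\label{eq:tail}
\P(\tau-\sigma_0>t)\le C_pt^{-p}\qquad\text{for every }p.
\end{equation}

\textbf{Step 1: the stock of mistakes.} Put
\[
B_n=\{x\in B:H(x)\le(2n+1)L\},\qquad v_n=\max(n,\#B_n),\qquad Y_n=\sum_{x\in B_n}M_x^*.
\]
By (M3), $v_n=o(n\log n)$. The variable $Y_n$ is a sum of at most $Cv_n$ independent terms with uniformly bounded moments. By Rosenthal's inequality, for a large constant $C_2$ the event $\mathcal G_n=\{Y_n\le C_2v_n\}$ satisfies $\P(\mathcal G_n^c)\le C_pn^{-p}$ for every $p$.

\textbf{Step 2: the height.} For $n\le i\le2n$ with $n$ large, let $\sigma_i$ be the first time after $\sigma_0$ at which $H\ge iL$. On $\{\sigma_i<\tau\}$, Lemma~\ref{lem:barrier} gives
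\[
\P(\sigma_{i+1}<\tau\mid\F_{\sigma_i})\le1-p_i,\qquad p_i=e^{-C(1+\Psi_i)}.
\]
Hence $\mathbf 1\{\sigma_i<\tau\}\exp(p_n+\dots+p_{i-1})$ is a supermartingale in $i$.

By \eqref{eq:star}, summing a geometric series for each $x$ gives $\sum_{i=n}^{2n-1}\Psi_i\le CY_n$. On $\mathcal G_n\cap\{\sigma_{2n}<\tau\}$, convexity then yields
\[
\sum_{i=n}^{2n-1}p_i\ge n\,e^{-C(1+v_n/n)}\ge\sqrt n
\]
for large $n$. Therefore $\P(\mathcal G_n,\ \sigma_{2n}<\tau)\le e^{-\sqrt n}$.

\textbf{Step 3: the duration.} Let $\xi=\min(\tau,\sigma_{2n})-\sigma_0$ and $t\ge1$. On $\{\xi>t\}$, apply the first inequality of \eqref{eq:drift} together with \eqref{eq:mistakes}, starting from time $\sigma_0+t$. For every $t'$, the quantity $E=\E[\min(\xi-t,t')\mid\F_{\sigma_0+t}]$ satisfies
\[
\tfrac b2E\le(2n+1)L+CY_n+C\vartheta E.
\]
For small $\vartheta$ it follows that $\E[\xi-t\mid\F_{\sigma_0+t}]\le C(n+Y_n)$.

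Take $T=\lceil Cv_n\rceil$ with $C$ large. Then $\P(\xi>t+T\mid\F_{\sigma_0+t})\le1/2$ holds on an $\F_{\sigma_0+t}$-measurable event that contains $\mathcal G_n$. Using this at $t=1,1+T,\dots,1+(n-1)T$ gives $\P(\mathcal G_n,\ \xi>1+nT)\le2^{-n}$. Since $1+nT\le n^3$ for large $n$, Steps 1--3 prove \eqref{eq:tail}.

\subsection{End of the proof}

\emph{Moments.} Let $h_1$ be the maximum of $H$ on $F\cup\{X_0\}$. If $H(X_n)>h_1+Lt$, then the last $m\le n$ with $X_m\in F$ or $m=0$ satisfies $n-m>t$. For each $m$, apply \eqref{eq:tail} to the stopping time that equals $m$ if $X_m\in F$ or $m=0$, and is infinite otherwise. This gives
\[
\P(H(X_n)>h_1+Lt)\le\sum_{j>t}C_pj^{-p}
\]
uniformly in $n$, which proves the moment bound.

\emph{Stability.} Fix an edge $z\to z'$. By Chernoff's inequality, the number of visits to $z$ needed to produce $m$ transitions to $z'$ is at most $C(G+m)^{1/(1-\beta)}$ for all $m$. Here $G$ is a function of the stacks with finite moments, and $\beta=0$ for a constant schedule. Compose these bounds along a path from each state of $F$ to $y$. We obtain a variable $\mathcal N$ with finite moments such that $y$ is entered by the time of the $\mathcal N$-th return to $F$. By \eqref{eq:tail}, the hitting time of $y$ exceeds $t^2$ with probability at most $\P(\mathcal N>t)+tC_pt^{-p}$.

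\emph{Convergence.} By \eqref{eq:tail} and \eqref{eq:all}, every state is visited infinitely often. The row $Q_n(x,\cdot)$ changes only at visits to $x$. So Lemma~\ref{lem:learn}(i), applied with $\Delta=1,\frac12,\frac13,\dots$, gives $Q_n(x,\cdot)\to Q^*(x,\cdot)$ a.s. On any finite set of states, all greedy actions are then eventually optimal, and the exploration probabilities tend to $\eps_\infty$. The last claim follows from the tightness of $(X_n)$. \qed

\section{Proof of Theorem \ref{thm:lb}}

\subsection{The optimal policy avoids long queues}

\begin{lemma}\label{lem:gap}
In Model~\ref{model:lb},
\[
Q^*(x,i)-Q^*(x,j)\ge\lambda\big((\gamma\mu_j)^{x_j+1}-\gamma^{x_i+1}\big).
\]
Hence for every $K$ there are $K'>K$ and $\Delta>0$, depending only on $K,\lambda,\gamma,\mu_j$, such that action $i$ is not $\Delta$-optimal when $x_j\le K$ and $x_i\ge K'$.
\end{lemma}

\begin{proof}
Run two systems from $x$ and $x+e_i$, with the same events and the same actions. They differ by one job until the first step $\zeta$ at which a service event finds queue $i$ of the smaller system empty. The discounted cost of the larger system equals that of the smaller one minus $\gamma^\zeta$. We have $\zeta\ge x_i$ and $\P(\zeta=x_i)=\mu_i^{x_i+1}$. Letting each system in turn act optimally gives
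\[
-\gamma^{x_i}\le J^*(x+e_i)-J^*(x)\le-\gamma^{x_i}\mu_i^{x_i+1}.
\]
It remains to note that $Q^*(x,i)-Q^*(x,j)=\lambda\gamma\big(J^*(x+e_i)-J^*(x+e_j)\big)$.
\end{proof}

\subsection{Two servers}

Put $2b=\min(\mu_1,\mu_2,\mu_1+\mu_2-\lambda)$ and take an integer $K\ge\lambda/b$. Let $H(x)=|x|$ and $V(x)=\phi(x_1)+\phi(x_2)$, where $\phi(0)=0$ and $\phi(k)-\phi(k-1)=\min(k/K,1)$. Take $K'$ and $\Delta$ from Lemma~\ref{lem:gap}, valid for both $j=1$ and $j=2$, and let $F=\{x:\max(x_1,x_2)<K'\}$. Condition (M1) holds with $\kappa=\min(\mu_1,\mu_2)$.

If $x_1,x_2\ge K$, both actions have $\D V=\lambda-\mu_1-\mu_2\le-b$. If $x_2<K$ and $x_1\ge K'$, only action $2$ is $\Delta$-optimal, and
\[
\D V(x,2)=\frac{\lambda(x_2+1)-\mu_2x_2}K-\mu_1\le\frac\lambda K+(\lambda-\mu_2)^+-\mu_1\le-b.
\]
The remaining case is symmetric. So (M2) holds and $B\subset\{\min(x_1,x_2)<K\}$, a set with $O(h)$ points in $\{H\le h\}$. Theorem~\ref{thm:stable} gives part (i).

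\subsection{Three or more servers}

We first check the last assertion of (ii). Put $\rho=\lambda/\mu_3$ and $A=2\lambda/(\mu_3-\lambda)$, and take $K$ with $\lambda A\rho^K<\min_i\mu_i$. Take $K'$ and $\Delta$ from Lemma~\ref{lem:gap} with $j=3$. Let
\[
H(x)=Ax_3+\sum_{i\ne3}x_i,\qquad V(x)=\phi(x_3)+\sum_{i\ne3}(x_i-K')^+,
\]
where $\phi(0)=0$ and $\phi(k+1)-\phi(k)=A\min(1,\rho^{K-k})$. Condition (M1) is clear. If $x_3>K$, every action has $\D V\le\lambda-A(\mu_3-\lambda)=-\lambda$. If $x_3\le K$, the drift of $\phi(x_3)$ is at most $\lambda A\rho^K$, and a $\Delta$-optimal action cannot increase the sum in $V$. Such an action has $\D V\le\lambda A\rho^K-\min_i\mu_i$ as soon as some $x_i>K'$. This proves (M2).

We now prove linear growth, with a new choice of $K$, $K'$ and $\Delta$. We let the transition stacks record the events of Model~\ref{model:lb}. A visit of index $k$ sends a job to any given queue with probability at least $\pi_k:=\lambda\eps_k/N$. Define
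\[
m_0=\sum_{t\ge0}\prod_{k=2}^{t+1}(1-\pi_k)<\infty,\qquad
c_*=\min\Big\{\frac{\pi_2}{24m_0},\ \frac12\Big(1-\lambda-\sum_{j\ge3}\mu_j\Big)\Big\}.
\]
Fix $\mu_1<c_*$ and put $\eta=\mu_1^2/1000$. Choose $K$ with $\sum_{j\ge3}(\lambda/\mu_j)^{K+1}<\eta/2$. Take $K',\Delta$ from Lemma~\ref{lem:gap} with $j=3$, and $R$ from Lemma~\ref{lem:learn}. These constants, and the constants $M,W,T$ below, do not depend on $\mu_2$. The rate $\mu_2<c_*$ is chosen last.

Write $\bar x=\max_{j\ge3}x_j$. Call a state, or a step taken from it, \emph{low} if $\bar x\le K$.

\medskip\noindent\textbf{Step 1: a start among new states.} Each queue $j\ge3$ is dominated by a queue with the same service events that receives every arrival. By the ergodic theorem for these queues, the upper density of steps that are not low is less than $\eta/2$. Let
\[
\sigma_r=\inf\{n:X_{n,1}+X_{n,2}\ge r,\ \bar X_n\le K+R\}.
\]
If $\sigma_r$ were infinite, a finite set would be visited infinitely often while some states were never visited. So $\sigma_r<\infty$ a.s., by \eqref{eq:all}. Put $x=X_{\sigma_r}$. No stack has yet been read in the region
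\[
\Omega=\{y:y_1\ge x_1,\ y_2\ge x_2,\ \bar y\le K+R\}.
\]
Let $z>K'+R$ be an integer. With probability $\pi_1^{2z}$, the next $2z$ steps are exploratory arrivals, $z$ to queue 1 followed by $z$ to queue 2. Condition on this event and on $\F_{\sigma_r}$, and call the end of these steps time $0$. Indices of visits still count from the original start.

Each state of $\Omega$ was visited at most once before time $0$. The stacks in $\Omega$ are still independent, and each is conditioned on an event of probability at least $\pi_1$. So $\E\Gamma_s^p\le C_p/\pi_1$ there. Let
\[
\zeta=\inf\{n:X_{n,i}\le x_i+K'+R\text{ for $i=1$ or $i=2$}\}.
\]
If $n<\zeta$ and $X_n$ is low, then $U_R(X_n)\subset\Omega$ and action $1$ is not $\Delta$-optimal at $X_n$.

We write $f(n)\lesssim g(n)$ if, for every $\alpha>0$, there is $Z$ such that with probability at least $1-\alpha$ we have $f(n)\le g(n)+Z$ for all finite $n\le\zeta$. Here $Z$ may not depend on $r$, $z$ or the past. We will show that
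\begin{equation}\label{eq:goal}
c_*n\lesssim X_{n,i}-X_{0,i},\qquad i=1,2.
\end{equation}
This suffices. Take $Z$ for which both inequalities hold with probability at least $1/2$, and then take $z>Z+K'+R$. On that event $\zeta=\infty$, and both queues grow at rate at least $c_*$. The event in (ii) thus has conditional probability at least $\pi_1^{2z}/2$ given $\F_{\sigma_r}$, for every $r$. Since $\sigma_r\uparrow\infty$, L\'evy's zero-one law shows that it has probability one.

\medskip\noindent\textbf{Step 2: exceptional steps are rare.} Call a step \emph{exceptional} if it is not low, or if it has index greater than $M$ and action $1$ is greedy. We choose $M$ so that the number $e(n)$ of exceptional steps before time $n$ satisfies
\begin{equation}\label{eq:exc}
e(n)\lesssim\eta n.
\end{equation}
The number of steps that are not low is $\lesssim\eta n/2$, by comparison with the dominating queues started from $K+R$.

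Let $D_R$ bound the number of stacks in a ball of radius $R$. By Lemma~\ref{lem:learn}(i), the number of exceptional steps before $\zeta$ from a low state $y$ is at most
\[
(M_y-M)^+\le\sum_{s\text{ in }U_R(y)}(\Gamma_s-M/D_R)^+.
\]
List the stacks of $\Omega$ in the order in which the process first comes within distance $R$ of them. At most $D_R(n+1)$ are listed by time $n$, and each occurs in at most $D_R$ of these sums. A stack is listed before it is next read. Hence, given the trajectory so far and the stacks listed earlier, it still has the law it had at time $0$. Choose $M$ so that $D_R^2\,\E(\Gamma_s-M/D_R)^+\le\eta/4$ for all these stacks. Lemma~\ref{lem:lln} now gives \eqref{eq:exc}.

\medskip\noindent\textbf{Step 3: a common direction.} Let $W=\lceil1/\pi_M\rceil$ and $S_n=WX_{n,2}-X_{n,1}$. Let $d(n)$ count the departures from queue 2 in the first $n$ steps, so that $d(n)\lesssim2\mu_2n$.

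At a step that is not exceptional, an arrival to queue 1 is at most $W$ times as likely as an arrival to queue 2. For an index $k\le M$, this holds because $W\pi_k\ge1$. For $k>M$, it holds because action $1$ is then taken only by exploration. So at each step $n<\zeta$, the process $S_n+Wd(n)$ has conditional drift at least
\[
\mu_1-\mathbf 1\{\text{step $n$ is exceptional}\}.
\]

Block $j$ consists of the steps $jT\le n<(j+1)T$. We consider only blocks completed by time $\zeta$. A block is \emph{bad} if one of the following occurs, and \emph{good} otherwise:
\begin{itemize}
\item[(a)] it contains a departure from queue 2;
\item[(b)] it contains more than $\mu_1T/16$ exceptional steps;
\item[(c)] the martingale part of $S_n+Wd(n)$ oscillates by more than $\mu_1T/16$ over it;
\item[(d)] it contains at least $\mu_1T/8$ visits of index at most $2$, but no arrival to queue 2.
\end{itemize}
Choose $T\ge16/\mu_1$ so large that (c) and (d) each have conditional probability at most $\eta$, given the past at the start of the block. For (c) this follows from Azuma's inequality, and for (d) from the bound $(1-\pi_2)^{\mu_1T/8}$. By \eqref{eq:exc} and Lemma~\ref{lem:lln}, the number $\mathrm{bad}(n)$ of bad blocks completed by time $n$ satisfies
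\[
T\,\mathrm{bad}(n)\lesssim(2\mu_2T+16\eta/\mu_1+4\eta)\,n.
\]
In a good block $j$,
\begin{equation}\label{eq:good}
S_{t'}-S_t\ge\mu_1(t'-t)-\mu_1T/8\qquad\text{for }jT\le t\le t'\le(j+1)T.
\end{equation}

\medskip\noindent\textbf{Step 4: most blocks send a job to queue 2.} Call a block \emph{idle} if it contains no arrival to queue 2. Let $E_j=\max_{0\le t\le jT}S_t-S_{jT}$.

A good block with $E_j\le\mu_1T/2$ is not idle. If it were, $S$ would move by at most one unit per step in it, and by \eqref{eq:good} it would set at least $3\mu_1T/8$ strict records. Discard the time $(j+1)T$ and the exceptional steps. At least $\mu_1T/8$ visits remain, each to a low state not previously visited since time $0$. They have index at most $2$, so (d) occurs, a contradiction.

Next, \eqref{eq:good} gives $E_{j+1}\le\max(E_j-7\mu_1T/8,\ \mu_1T/8)$ in a good block. So $(E_j-\mu_1T/8)^+$ never increases over a good block, and it decreases by at least $\mu_1T/3$ over a good block with $E_j>\mu_1T/2$. Over a bad block it increases by at most $T$ plus $W$ times the number of departures from queue 2. It starts at $0$ and is nonnegative. Hence the number $\mathrm{idle}(n)$ of idle blocks completed by time $n$ satisfies
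\[
T\,\mathrm{idle}(n)\le\Big(1+\frac3{\mu_1}\Big)T\,\mathrm{bad}(n)+\frac{3W}{\mu_1}d(n)
\lesssim\Big(\frac{80\eta}{\mu_1^2}+\frac{(8T+6W)\mu_2}{\mu_1}\Big)n.
\]
We now require $\mu_2\le\mu_1/(8(8T+6W))$. Then $T\,\mathrm{idle}(n)\lesssim n/4$, and $8T\mu_2\le1/8$.

\medskip\noindent\textbf{Step 5: new states are visited at a fixed rate.} A \emph{sojourn} is a maximal interval of steps $n$ on which $X_{n,2}$ is constant. It is \emph{new} if this value has not occurred earlier since time $0$.

A sojourn that is not new begins just after a departure from queue 2, or just after an arrival that reverses an earlier departure. So at most $2d(n)$ such sojourns begin by time $n$. Every block that meets a sojourn is idle, except possibly the first and the last. Among the first $n$ steps, these sojourns therefore occupy at most
\[
T\,\mathrm{idle}(n)+4Td(n)\lesssim3n/8
\]
steps. By \eqref{eq:exc}, the number $l(n)$ of low steps in new sojourns before time $n$ satisfies $n/2\lesssim l(n)$.

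The $t$-th low step of a new sojourn has index at most $t+1$, so it ends the sojourn with probability at least $\pi_{t+1}$. Given the past up to the first low step, the number of low steps of the sojourn before $\zeta$ is thus dominated by a variable with mean $m_0$ and finite variance. Let $f(n)$ count the new sojourns that have a low step before time $n$. Lemma~\ref{lem:lln} gives $l(n)\lesssim2m_0f(n)$, and hence $n/(4m_0)\lesssim f(n)$.

Each of these sojourns contains a visit of index at most $2$ before time $n$. Every such visit sends a job to queue $i$ with probability at least $\pi_2$. By Lemma~\ref{lem:lln}, the number $a_i(n)$ of arrivals to queue $i\in\{1,2\}$ satisfies
\[
3c_*n\le\frac{\pi_2n}{8m_0}\lesssim a_i(n).
\]
The number of departures from queue $i$ is $\lesssim2\mu_in\le2c_*n$. This proves \eqref{eq:goal}. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Put $\varrho=\eps_1/8$, $A=4/\varrho^2$ and $w(h)=\lceil A\log(h+2)\rceil$. A state is a pair $(h,i)$, made of a queue length and a counter. There are two actions. The queue moves to $h'=h+1$ with probability $3/4$ under $r$ and $(1-\varrho)/2$ under $g$, and otherwise it moves to $h'=(h-1)^+$. The counter moves to $i+1$ if $i+1<w(h')$, and is reset to $0$ otherwise. The cost is $h'-h$.

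Let $\SS$ be the set of states reachable from $(0,0)$. It is strongly connected, has bounded degree, and contains $O(h\log h)$ states of height at most $h$. Take $H=V=h$. The value $J^*$ depends only on $h$, and a coupling as in Lemma~\ref{lem:gap} gives $|J^*(h+1)-J^*(h-1)|\le2$. So $Q^*(\cdot,r)-Q^*(\cdot,g)\ge(1-\gamma)/2$ for $h\ge1$, and (M1) and (M2) hold.

By \eqref{eq:all}, each height $n$ is reached a.s. Restart time at that moment, and let $\zeta$ be the first time at which the process is at a previously visited state. At a first visit, $r$ has probability at least $\eps_1/2$, so the height has drift at least $\eps_1/4-\varrho=\varrho$. Up to time $\zeta$, its increments therefore dominate those of a $\pm1$ random walk $\Sigma$ with drift $\varrho$.

The event that $\Sigma_t\ge\varrho t/2$ for all $t$ has some probability $q>0$. By Hoeffding's inequality, with probability at least $1-C\sum_{s\ge0}(n+\varrho s/2)^{-2}$ we have
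\[
\Sigma_t>\Sigma_s\qquad\text{whenever }t-s\ge A\log(n+\varrho s/2).
\]
For large $n$, both events hold with probability at least $q/2$. Suppose they do and $\zeta<\infty$. The height stays at least $n$, so $X_\zeta=X_s$ for some $0\le s<\zeta$. The counter was then reset at some time $t\in(s,\zeta]$, which forces
\[
\zeta-s\ge w(H(X_t))\ge A\log(n+\varrho s/2).
\]
Hence $H(X_\zeta)>H(X_s)$, a contradiction. So $\zeta=\infty$ and the height grows at rate at least $\varrho/2$. L\'evy's zero-one law completes the proof. \qed

\section{Model \ref{model:thin}}\label{app:models}

\begin{proof}[Proof of Lemma \ref{lem:workload}]
Let $s(x)$ be the second largest coordinate of $x$, with $s=0$ if $d=1$. Let $J^-=J^*$ and $J^+$ be the minimal and maximal discounted costs.

Take $\gamma$ with $(1-\gamma^T)T\sup|c|\le1/2$. A block of $T$ steps as in (a) or (b) then has expected discounted cost at most $-1/2$. Concatenate such blocks. Since jumps are bounded, the time needed to leave the regions in (a) and (b) tends to infinity with $|x|$ and $s(x)$ respectively. So there is $K_1$ such that $J^-(x)\le-1/4$ if $|x|\ge K_1$, and $J^+(x)\le-1/4$ if $s(x)\ge K_1$.

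Put $V^\pm=H+\gamma J^\pm$ and $\Delta=(1-\gamma)/8$. The Bellman equations give
\begin{align*}
\D V^-(x,a)&=Q^*(x,a)-\gamma J^-(x)\le-\Delta&&\text{if $|x|\ge K_1$ and $a$ is $\Delta$-optimal},\\
\D V^+(x,a)&\le(1-\gamma)J^+(x)\le-\Delta&&\text{if $s(x)\ge K_1$, for every $a$}.
\end{align*}
Let $\chi(x)=\min\{1,(s(x)-K_1)^+/K_2\}$. Let $V=(1-\chi)V^-+\chi V^+$, plus a constant that makes it nonnegative. Since $V^+-V^-$ is bounded,
\[
\D V=(1-\chi)\D V^-+\chi\,\D V^++O(1/K_2).
\]
For large $K_2$, condition (M2) holds with $b=\Delta/2$, and $B\subset\{s<K_1+K_2\}$. This set has $O(h)$ points in $\{H\le h\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quadrant}]
Separating the compact convex hull from the cone $\R^2_+$ gives $u\in\R_+^2$ with $\langle u,d_a\rangle<0$ for all $a$. After a small perturbation, $u_1,u_2>0$. Condition (M1) is then clear, and (b) holds for all large $T$ with $K_0=T$.

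For (a), suppose by symmetry that $x_1>T$, and apply $g$ for $T$ steps. The second coordinate is then a birth-death chain. The mean displacement is $(T-t)d_g+td_g'$, where $t$ is the expected time this chain spends at $0$. There are three cases.
\begin{itemize}
\item If $d'_{g,2}=0$, then $\langle d'_g,v\rangle<0$ forces $d'_{g,1}<0$. Both drifts decrease $H$.
\item If $d'_{g,2}>0$ and $d_{g,2}\ge0$, then state $0$ of the chain is not positive recurrent. So $t=o(T)$ uniformly in $x_2$.
\item If $d'_{g,2}>0>d_{g,2}$, then the mean displacement of the chain is bounded above by a constant. The mean velocity is therefore within $O(1/T)$ of the segment $[d_g,d^*]$, where $d^*$ is the point of $[d_g,d_g']$ with $d^*_2=0$. Since $\langle d^*,v\rangle<0$, we have $d_1^*<0$. So $\langle u,\cdot\rangle$ is negative on this segment.
\end{itemize}
In each case $\E_xH(X_T)-H(x)\le-1$ for large $T$.
\end{proof}

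\end{document}
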